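\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\xhat}{\hat x}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{A Short Proof of Output Feedback Stabilization for
Stabilizable, Target Detectable, Dissipative State-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sacchelli, Brivadis, Andrieu, Serres and Gauthier showed that a dissipative
state-affine system which has a locally stabilizing state feedback and is
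detectable at the target is semi-globally stabilized through a Luenberger
observer with small gain. We derive this theorem from one Lyapunov inequality
and one use of LaSalle's argument. The Lyapunov function is the energy of the
estimation error plus the square of a Lyapunov function of the state feedback.
No linearization or center manifold is involved, and the data need only be
continuous. Under the same assumptions, the same inequality gives the global
version of the theorem, in which the gain is variable.
\end{abstract}

{\small Keywords: Output feedback, Dissipative systems, Luenberger observers,
Detectability, Lyapunov functions, Invariance principle}

\section{Introduction}

Consider a \emph{state-affine} system with linear output,
\begin{equation}\label{E:system}
\dot x=A(u)x+B(u),\qquad y=Cx.
\end{equation}
It is called \emph{dissipative} when one positive definite matrix $P$ satisfies
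\begin{equation}
PA(u)+A(u)'P\leq0
\end{equation}
for all the input values in use. Models of power converters and heat
exchangers have this property \cite{SBASG}. Suppose that a state feedback
$\lambda$ stabilizes the origin but that only $y$ is available. One then
computes an estimate $\xhat$ of the state and applies $u=\lambda(\xhat)$.

For smooth, uniformly observable systems, this approach is justified in
\cite{TP94}. For bilinear systems with dissipative drift, a separation
principle goes back to \cite{GK92}. Sacchelli, Brivadis, Andrieu, Serres and
Gauthier \cite[Theorem~4]{SBASG} showed that, for dissipative systems with a
locally stabilizing state feedback, detectability of the single pair
$(C,A(0))$ suffices for semi-global stabilization.

Their proof consists of three separate arguments. Local stability is obtained
from a linearization, LaSalle's principle and the center manifold theorem.
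Boundedness is obtained from a converse Lyapunov function $W$ of the state
feedback. Convergence is obtained by descending through three nested
$\omega$-limit sets and then appealing to local stability. We know of no other
proof of the full statement. The three-step proof of a related result in
\cite{ABGSS} avoids center manifolds, but there the whole state is measured,
so that the error decreases strictly. The later works \cite{BS,SBSB} do
without dissipativity, but they assume observability at the target and use
switched or hybrid controllers.

In this paper, the three arguments are replaced by one. With $\eps=\xhat-x$,
we show that
\[
U(\xhat,\eps)=W(\xhat)^2+\eps'P\eps
\qquad\text{satisfies}\qquad
\dot U\leq-W(\xhat)^2-\alpha|C\eps|^2
\]
on any given sublevel set, once the observer gain $\alpha$ is small enough.
Stability and boundedness are then immediate. Moreover, $\dot U$ can vanish
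only where $\xhat=0$ and $C\eps=0$, which is exactly the situation that
detectability at the target deals with.

The functions $W$ and $\eps'P\eps$ both appear, separately, in \cite{SBASG},
and the small gain and the final use of detectability are also taken from
there. Adding a rescaled Lyapunov function of the feedback to a Lyapunov
function of the error is a classical device: see Praly and Arcak \cite{PA},
the survey \cite{AP}, and \cite{ST} for rescaling. Our contribution is the
observation that, for this theorem, squaring $W$ is all that is needed.

Section~\ref{sec:main} recalls the theorem and Section~\ref{sec:proof} proves
it. The remaining sections are complements, on which the proof does not depend.

\section{Main result}\label{sec:main}

\subsection{Problem statement}

Throughout the paper, $A:\R^m\to\R^{n\times n}$, $B:\R^m\to\R^n$ and
$\lambda:\R^n\to\R^m$ are continuous, $\lambda(0)=0$, and $C\in\R^{p\times n}$.
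A prime denotes transposition, positive definite matrices are symmetric, and
$\R_+=[0,+\infty)$. We write
\[
f(x)=A(\lambda(x))x+B(\lambda(x)).
\]
Given a gain $\alpha>0$ and the matrix $P$ of Assumption~\ref{A:diss} below,
system \eqref{E:system} is driven by
\[
u=\lambda(\xhat),\qquad
\dot{\xhat}=A(u)\xhat+B(u)-\alpha P^{-1}C'(C\xhat-y).
\]
In the variables $\xhat$ and $\eps=\xhat-x$, the closed loop reads
\begin{equation}\label{E:loop}
\left\{
\begin{aligned}
\dot{\xhat}&=f(\xhat)-\alpha P^{-1}C'C\eps,\\
\dot\eps&=A(\lambda(\xhat))\eps-\alpha P^{-1}C'C\eps.
\end{aligned}
\right.
\end{equation}

In \cite{SBASG}, solutions are assumed to be unique and defined on $\R_+$.
We do not need this. Stability refers to all solutions, and a point lies in
the basin of attraction of an equilibrium when every maximal forward solution
from that point is defined on $\R_+$ and tends to the equilibrium. When
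solutions are unique, these are the usual notions.

\subsection{Statement of the result}

The three hypotheses are those of \cite{SBASG}.

\begin{assum}[State feedback stabilizability]\label{A:stab}
The origin is an asymptotically stable equilibrium of $\dot x=f(x)$, and its
basin of attraction is the open set $\D\subset\R^n$.
\end{assum}

\begin{assum}[Dissipativity]\label{A:diss}
The matrix $P$ is positive definite, and $e'PA(\lambda(x))e\leq0$ whenever
$x\in\D$ and $e\in\R^n$.
\end{assum}

\begin{assum}[Target detectability]\label{A:det}
$(C,A(0))$ is detectable: every solution of $\dot e=A(0)e$ with $Ce\equiv0$ on
$\R_+$ tends to $0$.
\end{assum}

\begin{thm}[{\cite[Theorem~4]{SBASG}}]\label{T:main}
Suppose that Assumptions~\ref{A:stab}--\ref{A:det} hold, and let
$K_1\subset\D$ and $K_2\subset\R^n$ be compact. There is $\alpha_0>0$ such
that, whenever $0<\alpha<\alpha_0$, the origin is an asymptotically stable
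equilibrium of \eqref{E:loop} whose basin of attraction contains
$K_1\times K_2$.
\end{thm}

\subsection{Discussion on the result}

\begin{rem}[on Assumption~\ref{A:stab}]\label{R:W}
We use this assumption in its Lyapunov form. The converse Lyapunov theorem
(Kurzweil \cite{K}; in this form, Teel and Praly \cite{TP00}) states that, if
the origin is asymptotically stable with basin $\D$ for a continuous vector
field $f$, then there is $W\in C^\infty(\D,\R_+)$ such that $W(x)=0$ if and
only if $x=0$, each set $\{x\in\D\mid W(x)\leq s\}$ is compact, and
\begin{equation}\label{E:W}
\nabla W(x)'f(x)\leq-W(x)\qquad\text{for all }x\in\D.
\end{equation}
This theorem concerns $f$ alone, and involves neither the output nor the
observer. It is also used in \cite[Lemma~10 and Section~6]{SBASG}. Apart from
the Arzel\`a--Ascoli theorem and the existence and continuation of solutions
of differential equations, it is the only result on which our proof of
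Theorem~\ref{T:main} relies.
\end{rem}

\begin{rem}[on Theorem~\ref{T:main}]
The linearization in \cite[Lemma~9]{SBASG} calls for differentiability, which
the statement does not assume. The proof below covers all continuous data,
such as those of Example~\ref{X:rough}.
\end{rem}

\section{Proof}\label{sec:proof}

Let Assumptions~\ref{A:stab}--\ref{A:det} hold and fix $W$ as in
Remark~\ref{R:W}. For $\xhat\in\D$ and $\eps\in\R^n$, set
\[
U(\xhat,\eps)=W(\xhat)^2+\eps'P\eps,\qquad g(\xhat)=CP^{-1}\nabla W(\xhat).
\]
The function $U$ is smooth and vanishes only at the origin, and its sublevel
sets $\Omega_r=\{U\leq r\}$ are compact subsets of $\D\times\R^n$. Hence the
sets $\{U<s\}$, $s>0$, form a basis of neighborhoods of the origin.

\subsection{The Lyapunov inequality}

\begin{lem}\label{L:ineq}
At every point of $\D\times\R^n$ where $\alpha|g(\xhat)|^2\leq1$, the
derivative of $U$ along \eqref{E:loop} satisfies
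\begin{equation}\label{E:key}
\dot U\leq-W(\xhat)^2-\alpha|C\eps|^2.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{E:W} and Assumption~\ref{A:diss},
\[
\dot U\leq-2W^2-2\alpha W\,g'C\eps-2\alpha|C\eps|^2.
\]
The cross term obeys
$-2\alpha W\,g'C\eps\leq W^2+\alpha^2|g|^2|C\eps|^2\leq W^2+\alpha|C\eps|^2$.
\end{proof}

\subsection{Stability and convergence}

\begin{lem}\label{L:conv}
Let $r>0$. If \eqref{E:key} holds on $\Omega_r$, then the origin is
asymptotically stable for \eqref{E:loop}, and its basin contains $\{U<r\}$.
\end{lem}

\begin{proof}
This is LaSalle's argument \cite{L}, which we write out because the vector
field is only continuous. Let $z$ be a maximal solution starting in $\{U<r\}$.
Since $U(z)$ does not increase while $z\in\Omega_r$, it never reaches $r$.
So $z$ stays in the compact set $\Omega_r$, is defined on $\R_+$, and $U(z)$
decreases to some $c\geq0$. In particular, the neighborhoods $\{U<s\}$,
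$0<s\leq r$, are forward invariant, and the origin is a stable equilibrium.

The shifts $z(k+\cdot)$, $k\in\mathbb N$, are uniformly bounded and uniformly
Lipschitz. A subsequence therefore converges locally uniformly on $\R_+$, and
its limit $(\xi,e)$ solves \eqref{E:loop}, as the integral form of the equation
shows. Along this solution $U\equiv c$, so \eqref{E:key} forces $\xi\equiv0$
and $Ce\equiv0$. Thus $\dot e=A(0)e$, and $e\to0$ by Assumption~\ref{A:det}.
Hence $c=0$, that is, $z\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Choose $r>0$ such that $U<r$ on $K_1\times K_2$, and put
\begin{equation}\label{E:gain}
\alpha_0=\frac1{1+\max\{|g(x)|^2\mid x\in\D,\ W(x)^2\leq r\}}.
\end{equation}
For $0<\alpha<\alpha_0$, Lemma~\ref{L:ineq} gives \eqref{E:key} on $\Omega_r$,
and Lemma~\ref{L:conv} applies.
\end{proof}

\section{Examples and applications}

The first example computes \eqref{E:gain} for a closed loop that cannot be
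linearized. The second shows that the gain cannot be arbitrary.

\begin{exmp}[Oscillator with a non-smooth feedback]\label{X:rough}
Take $n=m=2$, $P=I$ and
\[
A(u)=(1+u_1)\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad B(u)=u,\quad
C=\begin{pmatrix}0&1\end{pmatrix},\quad
\lambda(x)=-\begin{pmatrix}x_1\\x_2+\sqrt[3]{x_2}\end{pmatrix}.
\]
The matrix $A(u)$ is skew-symmetric. The pair $(C,A(u))$ is observable at
$u=0$ and unobservable when $u_1=-1$. Since $x'f(x)\leq-|x|^2$, the three
assumptions hold with $\D=\R^2$, and we may take $W(x)=|x|^2/2$. Then
$g(x)=x_2$, and for every gain $0<\alpha<1/(1+2\sqrt r)$ the origin is
asymptotically stable and attracts $\{|\xhat|^4/4+|\eps|^2<r\}$. Here $f$ is
not differentiable at the origin.
\end{exmp}

\begin{exmp}[Integrator with a large gain]
Take $\dot x=u$, $y=x$, $P=1$ and $\lambda(x)=-\sin(\pi x)$. The three
assumptions hold with $\D=(-1,1)$. Starting from $(\xhat,\eps)=(0,-2)$, we have
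$\dot{\xhat}=-\sin(\pi\xhat)+2\alpha\exp(-\alpha t)$. If $\alpha\geq3$, then
$\xhat(1/2)\geq3/2-2\exp(-\alpha/2)>1$. As $\dot{\xhat}>0$ whenever $\xhat=1$,
the estimate stays above $1$ from then on, and does not tend to $0$.
\end{exmp}

As an application of \eqref{E:key}, we obtain a rate of convergence. We make
$U$ strict by adding an auxiliary function, a standard technique for which we
refer to \cite{MM}.

\begin{cor}\label{C:rate}
In the setting of Theorem~\ref{T:main}, let $\alpha_0$ be given by
\eqref{E:gain} and fix $\alpha\in(0,\alpha_0)$. There are $M,\mu>0$, which may
depend on $\alpha$ and $r$, such that every solution $z$ of \eqref{E:loop}
starting in $K_1\times K_2$ satisfies $U(z(t))\leq M\exp(-\mu t)\,U(z(0))$ for
all $t\geq0$. In particular, $\eps$ and $W(\xhat)$ decay exponentially.
\end{cor}

\begin{proof}
By detectability, $H=A(0)-LC$ is Hurwitz for some matrix $L$, so that
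$QH+H'Q=-3I$ for some positive definite $Q$ (see \cite{S}). Then
\[
\ddt\,\eps'Q\eps=-3|\eps|^2+2\eps'Q\bigl(A(\lambda(\xhat))-A(0)\bigr)\eps
+2\eps'Q(L-\alpha P^{-1}C')C\eps.
\]
For $N$ large enough, the last term is at most $|\eps|^2+N\alpha|C\eps|^2$.
The middle term is at most $|\eps|^2$ when $\xhat$ lies in a small open ball
around $0$. On the rest of $\Omega_r$ it is bounded and $W$ is bounded away
from zero, so it is at most $NW^2$ after increasing $N$. By \eqref{E:key}, the
function $S=(N+1)U+\eps'Q\eps$ thus satisfies $\dot S\leq-W^2-|\eps|^2$ on
$\Omega_r$. Since $S$, $U$ and $W^2+|\eps|^2$ are within constant factors of
one another, the estimate follows from Gr\"onwall's lemma.
\end{proof}

\section{Conclusion}

Squaring $W$ puts a factor $W$ in front of the perturbation that the observer
exerts on the state feedback dynamics. For a small gain, this perturbation is
then absorbed by the decay of $W^2$ together with the energy dissipated by the
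error. Under Assumptions~\ref{A:stab}--\ref{A:det}, stability, boundedness and
convergence all follow from the resulting inequality.

\section{Addendum: Global stabilization}

The gain is never differentiated in Section~\ref{sec:proof}, so it may depend
on the state. This gives the global result \cite[Theorem~17]{SBASG}, with a
gain that does not need to depend on the output.

\begin{thm}
Under Assumptions~\ref{A:stab}--\ref{A:det}, there is a Lipschitz function
$\alpha:\R^n\to\R_+$, positive on $\D$, such that the origin is asymptotically
stable for \eqref{E:loop} with gain $\alpha(\xhat)$, and its basin of
attraction contains $\D\times\R^n$.
\end{thm}

\begin{proof}
Let $a=1/(1+|g|^2)$ on $\D$ and $a=0$ elsewhere, and take the usual Lipschitz
envelope
\[
\alpha(x)=\inf_{v\in\R^n}\bigl(a(v)+|x-v|\bigr).
\]
It is $1$-Lipschitz and satisfies $0\leq\alpha\leq a$. It is positive on $\D$,
because $a$ is bounded away from zero near each point of $\D$. Since
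$\alpha|g|^2\leq1$ on $\D$, the pointwise computation of Lemma~\ref{L:ineq}
gives \eqref{E:key} on all of $\D\times\R^n$. The proof of Lemma~\ref{L:conv}
uses only that the gain is continuous and positive on $\Omega_r$, so it applies
for every $r>0$. The sets $\{U<r\}$ cover $\D\times\R^n$.
\end{proof}

\end{document}
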